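# How Small Can a Test Set for a 0/1 Program Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the size of a smallest test set for a single 0/1 program with $n$ variables and nonnegative data. The Buchberger variant of Urbaniak, Weismantel & Ziegler may return $\Omega(3^n/\sqrt n)$ vectors, although for large $n$ at most $2^{0.575n}$ of them are ever needed. We construct programs for which every test set has $\Omega(2^{\tau n}/n^2)$ vectors, where $\tau=0.5474\ldots$. This exponent is best possible if the Gilbert–Varshamov bound for binary codes is asymptotically tight at relative distance $0.0948\ldots$. Linearly many rows suffice to come within any fixed $\varepsilon$ of $\tau$, whereas $o(n)$ rows always allow a test set of size at most $2^{n/2+o(n)}$. If the feasible points have at most $k$ ones, for fixed $k$, our bounds match unconditionally: the worst case is $\Theta(n^{\lceil 4k/3\rceil/2})$, and it drops to $n^{\lceil k/2\rceil+o(1)}$ for $o(\log n)$ rows.

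**Keywords:** integer programming, test sets, truncated Gröbner bases, lower bounds, Sidon sets, binary codes.

## 1 Introduction

Our object of study is a 0/1 program

$$\text{(IP)}\qquad \max\{c^Tx:\ Ax\le b,\ x\in\{0,1\}^n\},$$

with $A\in\mathbb N^{m\times n}$, $b\in\mathbb N^m$ and $c\in\mathbb N^n$. A test set is a list of exchange vectors with which iterative improvement stops only at the optimum.

Conti & Traverso [5] and Thomas [14] obtained test sets for all right hand sides at once from Gröbner bases. Urbaniak, Weismantel & Ziegler [16] adapted the Buchberger algorithm to one right hand side and bounded variables. Their method was developed into the theory of truncated Gröbner bases by Thomas & Weismantel [15]; see also Malkin [12]. For (IP), the termination argument of [16] bounds the output by $3^n$ vectors, and the number of vectors is identified there as a main obstacle in practice.

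We ask how far any algorithm, or any post-processing, could lower this number. One vector for each feasible point is enough, which gives $2^n$. We know of no earlier bound for general 0/1 programs with a smaller exponent.

We first fix some notation. The linear order $\prec$ on $\mathbb Z^n$ compares objective values and breaks ties lexicographically. The *optimum* is the $\prec$-largest feasible point. In all our examples $c$ takes distinct values on $\{0,1\}^n$, so the tie-breaking plays no role in the lower bounds. We write $v=v^+-v^-$ for the decomposition of a vector into its positive and negative parts, and we identify 0/1 vectors with their supports.

**Definition 1.1** A vector $v\succ0$ *improves* a feasible point $x$ if $x+v$ is feasible. A *test set* is a set of vectors that contains an improving vector for each feasible point other than the optimum. Its least possible size is denoted by $t(\mathrm{IP})$.

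Let $T(n,k,m)$ be the maximum of $t(\mathrm{IP})$ over all programs with $n$ variables and at most $m$ rows whose feasible points have at most $k$ ones. We put $T(n,k):=T(n,k,\infty)$ and $T(n):=T(n,n)$.

In [16] test vectors must also satisfy $-b\le Av\le b$ and $-\mathbf 1\le v\le\mathbf 1$. Every vector that improves some point does so, and hence $t(\mathrm{IP})$ is not affected.

Logarithms are binary, $h$ is the binary entropy function, and $\binom n{\le a}:=\sum_{i\le a}\binom ni$. We often use $\binom n{\le\gamma n}\le2^{h(\gamma)n}$ for $\gamma\le\frac12$. Let $\delta=0.0948\ldots$ be the solution of $2h(\delta)+\delta=1$ in $(0,\frac12)$, and let

$$\tau:=1-h(\delta)=h(\delta)+\delta=0.5474\ldots$$

Our main result is that, for large $n$,

$$\Omega(2^{\tau n}/n^2)\ \le\ T(n)\ \le\ 2^{0.575n}.$$

Thus $T(n)$ lies between $1.46^n$ and $1.49^n$. We do not close this gap, but we show that any increase of the exponent $\tau$ would yield binary codes exponentially larger than the Gilbert–Varshamov bound. For programs with sparse solutions the gap disappears. We prove

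$$T(n,k)=\Theta\big(n^{\lceil4k/3\rceil/2}\big)\ \text{ for fixed }k,\qquad T(n,k)=\binom nk^{2/3+o(1)}\ \text{ for }k\to\infty,\ k=o(n).$$

The worst case also depends on the number of rows, as follows.

| | few rows | many rows |
|---|---|---|
| $T(n,n,m)$ | at most $2^{n/2+o(n)}$ if $m=o(n)$ | at least $2^{\tau n-o(n)}$ if $m/n\to\infty$ |
| $T(n,k,m)$, $k$ fixed | $n^{\lceil k/2\rceil+o(1)}$ if $1\le m=o(\log n)$ | $n^{\lceil4k/3\rceil/2+o(1)}$ if $m/\log n\to\infty$ |

Section 2 collects the known results that we use. The upper bounds come from a greedy algorithm in Section 3, and the lower bounds are proved in Section 4. Section 5 treats the number of rows. In Section 6 we compare these bounds with the output of the Buchberger algorithm.

## 2 Sidon sets and codes

For $U\subseteq\{0,1\}^n$ let

$$\nu(U):=\max_{v\in\mathbb Z^n\setminus\{0\}}|\{x\in U:\ x+v\in U\}|.$$

Sets with $\nu(U)\le1$ are called *Sidon sets*, or binary $B_2$-sequences. The classical constructions have $2^{n/2+o(n)}$ elements. Lindström [11] bounded the exponent by $0.6$, and Cohen, Litsyn & Zémor [4] lowered this to $0.5753$. These papers are the models for the counting in Section 3. Our lower bound can exceed $2^{n/2}$ because we may let a difference repeat a subexponential number of times.

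For sets of fixed weight we use the following construction.

**Theorem 2.1** (Frankl & Füredi [7]) *For fixed $k$ there is a family of $\Omega(n^{\lceil4k/3\rceil/2})$ subsets of $\{1,\dots,n\}$, each of size $k$, in which different unordered pairs of members have different unions.*

Let $C_n$ be the largest size of a binary code of length $n$ with minimum Hamming distance at least $\delta n$, and let $R(\delta):=\limsup\frac1n\log C_n$. The Gilbert–Varshamov bound says that $R(\delta)\ge1-h(\delta)=\tau$. Whether equality holds is open; see [1] for a recent account.

For $1\le k\le n/2$ we denote by $X$ the set of 0/1 vectors with exactly $k$ ones. We put

$$M:=|X|=\binom nk,\qquad d(x,y):=\tfrac12|x-y|_1,\qquad \mu(j):=\frac1M\binom kj\binom{n-k}j.$$

Thus $\mu(j)$ is the fraction of $X$ at distance $j$ from a given point of $X$. The *Hahn polynomials* $Q_0,\dots,Q_k$ are the orthonormal polynomials for $\mu$, with $\deg Q_i=i$ and $Q_i(0)>0$.

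**Theorem 2.2** (Delsarte [6]; McEliece, Rodemich, Rumsey & Welch [13]; see [2, Remark 2 and Section 3.2])

(i) *The matrix $(Q_i(d(x,y)))_{x,y\in X}$ is positive semidefinite, and $Q_i(0)^2=\binom ni-\binom n{i-1}$.*

(ii) *If $k/n\to\alpha$ and $r/n\to\beta$ with $0<\beta<\alpha<\frac12$, then the smallest zero $\xi$ of $Q_{r+1}$ satisfies*

$$\frac\xi n\ \longrightarrow\ \frac{\alpha(1-\alpha)-\beta(1-\beta)}{1+2\sqrt{\beta(1-\beta)}}.$$

## 3 A greedy algorithm

Finding a small test set is a set covering problem, to which we apply the usual greedy rule.

**Algorithm 3.1**

(1) Let $B:=\emptyset$, and let $U$ be the set of feasible points.

(2) While $|U|>1$:

 (2.1) Choose a vector $v$ that improves as many points of $U$ as possible.

 (2.2) Add $v$ to $B$, and delete the points it improves from $U$.

The optimum is never deleted, so the output is a test set.

**Lemma 3.2** *Let $K,L\ge1$ be such that every set $U$ of feasible points satisfies*

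$$|U|^2\le K|U|+L^2\nu(U).\tag{1}$$

*Then Algorithm 3.1 returns at most $2K+4L$ vectors.*

**Proof.** The vectors $v$ and $-v$ occur equally often as differences in $U$, and one of them is $\succ0$. Hence each step deletes at least $\nu(U)\ge1$ points. If $|U|\ge2K$, then $\nu(U)\ge|U|^2/(2L^2)$, and the next set $U'$ satisfies

$$\frac1{|U'|}-\frac1{|U|}\ \ge\ \frac{|U|-|U'|}{|U|^2}\ \ge\ \frac1{2L^2}.$$

After at most $\lceil L\rceil\le2L$ steps we therefore have $|U|\le\max\{2K,2L\}$. This bounds the number of remaining steps. □

A simple way to obtain (1) is to force short differences.

**Lemma 3.3** *Let $D=-D$ be a nonempty finite set of nonzero vectors, and let $K\ge1$ be an integer. If any $K+1$ feasible points include two whose difference lies in $D$, then $t(\mathrm{IP})\le2K+4\sqrt{K|D|}$.*

**Proof.** Join two points of $U$ if their difference lies in $D$. This graph has no stable set of size $K+1$. By Turán's theorem it has at least $|U|^2/K-|U|$ ordered adjacent pairs. It also has at most $|D|\,\nu(U)$ such pairs, so (1) holds with $L^2=K|D|$. □

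For $0\le a\le k$ we have

$$(n/k)^a\le\binom na\le\binom n{\le a}\le(n/k)^a(1+k/n)^n\le e^k(n/k)^a.$$

Consequently, if $k=o(n)$, then uniformly in $a$

$$\binom n{\le a}=M^{a/k+o(1)}.\tag{2}$$

**Theorem 3.4**

(i) $T(n)\le2^{R(\delta)n+o(n)}$.

(ii) *For fixed $k$, $T(n,k)=O(n^{\lceil4k/3\rceil/2})$.*

(iii) *If $k\to\infty$ and $k=o(n)$, then $T(n,k)\le\binom nk^{2/3+o(1)}$.*

**Proof.** For (i), apply Lemma 3.3 with $K=C_n$. Let $D$ consist of the nonzero vectors in $\{0,\pm1\}^n$ with fewer than $\delta n$ nonzero entries. Then $|D|\le2^{(h(\delta)+\delta)n}=2^{\tau n}\le2^{R(\delta)n}$.

For (ii) and (iii) let $j:=\lceil k/3\rceil$. Label each feasible point by the set of its first $k-j$ ones, or by all its ones if it has fewer. Two points with the same label each have at most $j$ further ones. Thus Lemma 3.3 applies with $K=\binom n{\le k-j}$ and $|D|\le\binom n{\le j}^2$.

For fixed $k$ this gives $O(n^{k-j}+n^{(k+j)/2})$. Here $k+j=\lceil4k/3\rceil$ and $k-j\le(k+j)/2$, which proves (ii). In case (iii), both $K$ and $|D|$ are at most $M^{2/3+o(1)}$ by (2). □

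The known upper bounds on $R(\delta)$ are much larger than $\tau$. For an unconditional estimate it is better to apply the polynomials of [13] directly to the number of close pairs.

**Theorem 3.5** *For all large $n$, $T(n)\le2^{0.575n}$.*

**Proof.** Let $k:=\lfloor0.112n\rfloor$ and $r:=\lfloor0.01n\rfloor$. Here $k$ is only an auxiliary parameter. Let $\xi\in(0,k)$ be the smallest zero of $Q_{r+1}$, and let $\varphi$ be the positive multiple of $\sum_{i\le r}Q_i(\xi)Q_i$ with $\sum_j\mu(j)\varphi(j)^2=1$. The Cauchy–Schwarz inequality and the normalization give

$$\varphi(0)^2\le\sum_{i\le r}Q_i(0)^2=\binom nr,\qquad \varphi(j)^2\le\frac1{\mu(j)}\quad(1\le j\le k).$$

Since the zeros of orthogonal polynomials interlace, $Q_i(\xi)>0$ for $i\le r$. By the Christoffel–Darboux formula, $(\xi-z)\varphi(z)$ is a multiple of $Q_{r+1}(z)$. Setting $z=0$ shows that the factor is positive.

Hence the $X\times X$ matrices with entries $\varphi(d)$ and $(\xi-d)\varphi(d)$, where $d=d(x,y)$, are positive semidefinite. By Schur's product theorem so are those with entries $\varphi(d)^2$ and $(\xi-d)\varphi(d)^2$. The matrix $(\varphi(d)^2)$ has the eigenvector $\mathbf 1$ with eigenvalue $M$. Therefore $\sum_{x,y\in Y}\varphi(d)^2\ge|Y|^2$ for every $Y\subseteq X$.

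Let $N_j(Y)$ count the ordered pairs in $Y$ at distance $j$. Discarding nonpositive terms, we obtain

$$|Y|^2\le\sum_{x,y\in Y}(\xi+1-d)\varphi(d)^2\le n\binom nr|Y|+n\sum_{1\le j<\xi+1}\frac{N_j(Y)}{\mu(j)}.\tag{3}$$

Now let $U\subseteq\{0,1\}^n$. As in the Bassalygo–Elias argument, translate $U$ modulo 2 by a uniformly random vector, and let $Y$ be the intersection of the translate with $X$. Then $\mathbb E|Y|=|U|M/2^n$. An ordered pair at Hamming distance $2j$ is carried into $X\times X$ with probability

$$2^{-n}\binom{2j}j\binom{n-2j}{k-j}=\frac{M^2\mu(j)}{2^n\binom n{2j}}.$$

The set $U$ has at most $\binom n{2j}4^j\nu(U)$ such pairs. Thus $\mathbb E N_j(Y)/\mu(j)\le M^24^j\nu(U)/2^n$. We take expectations in (3), use $\mathbb E|Y|^2\ge(\mathbb E|Y|)^2$, and multiply by $4^n/M^2$. This yields (1) with

$$K=n\,2^n\binom nr\Big/\binom nk,\qquad L^2=6n\,2^{n+2\xi}.$$

Finally, $\frac1n\log K\to1-h(0.112)+h(0.01)<0.5749$. By Theorem 2.2(ii),

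$$\frac1n\log L\ \longrightarrow\ \frac12+\frac{0.089556}{1+2\sqrt{0.0099}}<0.5747.$$

Lemma 3.2 completes the proof. □

## 4 Programs without small test sets

Let $1\le k\le n/2$. We call a program *layered* if it contains the row $\mathbf 1^Tx\le k$ and has the objective $c_i=2^n+2^{i-1}$. By $S$ we denote the set of its feasible points in $X$. A point with more ones has a larger objective value, so a point of $S$ can only be improved to another point of $S$.

Every subset of $X$ can occur as $S$. Indeed, for $y\in X$ the additional row $y^Tx\le k-1$ removes $y$ and no other point.

**Example 4.1** Let $S$ be the family of Theorem 2.1. Suppose that $v$ improves two different points $x,x'\in S$, and put $y:=x+v$ and $y':=x'+v$. Each of $x,x'$ differs from each of $y,y'$ on the support of $v$, so these are four different points of $S$. But $x+y'=x'+y$, which gives two different pairs with the same union. This is impossible, and so $t(\mathrm{IP})\ge|S|-1$.

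For growing $k$ we use a random set $S$, and treat short and long vectors separately. The set will be so sparse that many of its points cannot be improved by any short vector. A long vector prescribes many coordinates of the points it improves, and therefore improves few of them. The relevant numbers are

$$V(j):=\sum_{i<j}\binom ki\binom{n-k}i\le\binom n{\le2j-2},\qquad Z(j):=\binom{n-2j}{k-j}.$$

There are $V(j)$ points of $X$ at distance less than $j$ from a given one. If $v$ is the difference of two points of $X$ at distance $j$, then exactly $Z(j)$ points $x\in X$ have $x+v\in X$. Note that $Z(j)$ decreases with $j$.

For use in Section 5, the next lemma allows arbitrary dependence between points at distance less than $s$.

**Lemma 4.2** *Let $1\le s\le j\le k$ and $g\ge1$ be integers, and let $\lambda\ge1$. Consider a random layered program such that*

- *each point of $X$ lies in $S$ with probability $p$, and*
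- *for $2\le\ell\le2g$, any $\ell$ points of $X$ with pairwise distances at least $s$ all lie in $S$ with probability at most $\lambda p^\ell$.*

*Assume that*

$$\lambda p\,V(j+s-1)\le\tfrac12\qquad\text{and}\qquad\lambda M^3\big(p^2Z(j)\big)^g\le1.\tag{4}$$

*Then some outcome satisfies*

$$t(\mathrm{IP})\ \ge\ \frac{pM}{2g\,V(s)^2}-2.$$

**Proof.** We may assume $pM>2$. Call $x\in X$ *good* if $x\in S$ and no $y\in S$ satisfies $s\le d(x,y)<j+s-1$. This happens with probability at least $p-\lambda p^2V(j+s-1)\ge p/2$.

Call an outcome *bad* if there are a vector $v$ with $|v|_1\ge2j$ and points $x^1,\dots,x^g$ with pairwise distances at least $s$, such that all $x^a$ and $x^a+v$ lie in $S$. There are at most $M^2$ choices for $v$, and then at most $Z(j)^g$ choices for the points. Any $x^a$ and any $x^{a'}+v$ differ on the whole support of $v$. Thus all $2g$ points have pairwise distances at least $s$. By (4), the probability of a bad outcome is at most

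$$M^2Z(j)^g\lambda p^{2g}\le1/M.$$

Bad outcomes therefore contribute at most 1 to the expected number of good points. We fix an outcome that is not bad and has at least $pM/2-1$ good points.

For each good $x$, let $x^*$ be the $\prec$-largest point of $S$ at distance less than $s$ from $x$. The set $W$ of these points has size at least $(pM/2-1)/V(s)$. If $y\in S$ and $d(x^*,y)<j$, then $d(x,y)\le j+s-2$. Since $x$ is good, it follows that $d(x,y)<s$, and so $y\preceq x^*$. Hence every vector $v$ that improves a point of $W$ has $|v|_1\ge2j$.

Such a vector improves fewer than $gV(s)$ points of $S$. Otherwise we could select $g$ of them, one after another, with pairwise distances at least $s$, and the outcome would be bad. At most one point of $W$ is the optimum. Therefore $t(\mathrm{IP})\ge(|W|-1)/(gV(s))$, which implies the claim. □

Now include each of the rows $y^Tx\le k-1$, $y\in X$, independently with probability $1-p$. We take

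$$s=\lambda=1,\qquad g=\lceil2\log M\rceil,\qquad p=\frac1{2\max\{V(j),\sqrt{Z(j)}\}}.$$

Then $pV(j)\le\frac12$ and $p^2Z(j)\le\frac14$, so (4) holds. For every $1\le j\le k$ we get

$$T(n,k)\ \ge\ \frac M{4\lceil2\log M\rceil\,\max\{V(j),\sqrt{Z(j)}\}}-2.\tag{5}$$

For $k=\lfloor n/2\rfloor$ and $j=\lceil\delta n/2\rceil$ we have

$$M\ge\frac{2^n}{n+1},\qquad V(j)\le2^{h(\delta)n},\qquad Z(j)\le2^{(1-\delta)n}=2^{2h(\delta)n}.\tag{6}$$

The last equality is the reason for the choice of $\delta$. In this case the right hand side of (5) is $\Omega(2^{\tau n}/n^2)$.

For $k\to\infty$ and $k=o(n)$ we choose $j=\lceil k/3\rceil$. By (2),

$$V(j)\le2^k\binom n{\le j}=M^{1/3+o(1)},\qquad Z(j)\le\binom n{\le k-j}=M^{2/3+o(1)}.$$

In this case the right hand side of (5) is at least $M^{2/3-o(1)}$.

Combining these estimates with Example 4.1 and Theorem 3.4, we arrive at the main theorem.

**Theorem 4.3**

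(i) *$T(n)=\Omega(2^{\tau n}/n^2)$. If $R(\delta)=1-h(\delta)$, then $T(n)=2^{\tau n+o(n)}$.*

(ii) *For fixed $k\ge1$, $T(n,k)=\Theta(n^{\lceil4k/3\rceil/2})$.*

(iii) *If $k\to\infty$ and $k=o(n)$, then $T(n,k)=\binom nk^{2/3+o(1)}$.*

## 5 The number of rows

The programs above use one row for each deleted point. We now show that with very few rows there are smaller test sets, and then that a moderate number of rows already forces nearly the exponents of Theorem 4.3.

For the upper bound we combine the splitting idea of Horowitz & Sahni [9] with Bentley's multidimensional divide-and-conquer [3]. Impagliazzo, Lovett, Paturi & Schneider [10] used splitting and vector domination in a similar way to decide the feasibility of 0/1 programs.

**Lemma 5.1** *Let (IP) have $m$ rows. Let $P$ and $P'$ be sets of 0/1 vectors supported on complementary sets of coordinates, with $|P|+|P'|\le2^\ell$ for an integer $\ell$. Then $2^\ell\binom{\ell+m}m$ vectors suffice to improve all non-optimal feasible points of $P+P'$.*

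**Proof.** Represent $y\in P$ by the red point $Ay$, and $z\in P'$ by the blue point $b-Az$. Then $y+z$ is feasible exactly when the red point is coordinatewise at most the blue point. We claim that the set of these pairs is a union of products $P_i\times P_i'$ with

$$\sum_i(|P_i|+|P'_i|)\le2^\ell\binom{\ell+m}m.$$

We prove this for arbitrary lists of red and blue points in $\mathbb R^m$, by induction on $\ell+m$. For $\ell=0$ there are no pairs, and for $m=0$ one product suffices.

Otherwise sort the points by their last coordinate, with red before blue in case of ties. Cut the list into two parts of size at most $2^{\ell-1}$. A red point of the second part is never below a blue point of the first. For a red point of the first part and a blue point of the second, the last coordinate can be ignored. We apply induction to these pairs and to each of the two parts. The total size is at most

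$$2^\ell\binom{\ell+m-1}{m-1}+2\cdot2^{\ell-1}\binom{\ell-1+m}m=2^\ell\binom{\ell+m}m.$$

For each nonempty product, let $y^*$ and $z^*$ be the $\prec$-largest elements of $P_i$ and $P_i'$. All points of $P_i+P_i'$ are feasible. Hence the nonzero vectors $y^*-y$ $(y\in P_i)$ and $z^*-z$ $(z\in P_i')$ improve all of them except $y^*+z^*$. That point needs at most one further vector. □

**Theorem 5.2**

(i) *If $m=o(n)$, then $T(n,n,m)\le2^{n/2+o(n)}$.*

(ii) *If $k\ge1$ is fixed and $1\le m=o(\log n)$, then $T(n,k,m)=n^{\lceil k/2\rceil+o(1)}$.*

**Proof.** We have $\binom{\ell+m}m=2^{o(\ell)}$ when $m=o(\ell)$. For (i), split the coordinates into halves and take $\ell=\lceil n/2\rceil+1$ in Lemma 5.1.

For (ii), a random bipartition of the coordinates cuts a given set of size at most $k$ into two parts of size at most $\lceil k/2\rceil$ with probability at least $2^{-k}$. Hence there are $O(\log n)$ bipartitions such that every such set is cut in this way by one of them. For each bipartition, apply Lemma 5.1 to the vectors with at most $\lceil k/2\rceil$ ones on either side. This gives the upper bound.

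For the lower bound we encode the power sum codes of Graham & Sloane [8] in one knapsack row. Let $n\ge2k$ and $r:=\lfloor k/2\rfloor$, and choose a prime $q$ with $n<q\le2n$. Put

$$H:=(kq)^r,\qquad w_i:=\sum_{e=1}^r(kq)^{e-1}\,(i^e\bmod q).$$

If $x$ has at most $k$ ones, then $w^Tx<H$. Moreover, the digits of $w^Tx$ in base $kq$ determine the first $r$ power sums of the set $x$ modulo $q$. Choose a value $\sigma$ for which $S:=\{x\in X:w^Tx=\sigma\}$ has at least $M/H=\Omega(n^{\lceil k/2\rceil})$ elements.

Different points $x,y\in S$ have $d(x,y)\ge r+1$. Otherwise $x\setminus y$ and $y\setminus x$ would be disjoint nonempty subsets of $\mathbb F_q$ of the same size, at most $r$, with the same first $r$ power sums. Newton's identities exclude this.

Now take the single row $\sum_i(H+w_i)x_i\le kH+\sigma$, with the objective $c_i=2^n(H+w_i)+2^{i-1}$. Feasible points have at most $k$ ones, and the row is tight exactly on $S$. Thus points of $S$ can only be improved to points of $S$. If $v$ improves both $x,x'\in S$, then both contain the set $v^-$, which has at least $r+1$ elements. So $d(x,x')\le k-r-1\le r$, which means $x=x'$. Hence $t(\mathrm{IP})\ge|S|-1$. □

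In the opposite direction, we replace the independent deletions of Section 4 by random rows. Each row will remove a small constant fraction of $X$.

**Lemma 5.3** *Suppose that a random row is violated by each point of $X$ with probability $\pi\in(0,\frac12]$. Suppose that any two points of $X$ at distance at least $s$ both violate it with probability at most $\gamma\pi$, where $2g^2\gamma\le\theta\le1$. Then for every $p_0\in(0,1)$, a suitable number $m'\le\lceil\pi^{-1}\ln(1/p_0)\rceil$ of independent copies of the row gives a layered program that satisfies the two probability assumptions of Lemma 4.2, with*

$$p_0/2\le p\le p_0,\qquad\lambda=p^{-\theta}.$$

**Proof.** Let $m'$ be minimal with $p:=(1-\pi)^{m'}\le p_0$. Consider $\ell$ points with pairwise distances at least $s$, where $2\le\ell\le2g$. By Bonferroni's inequality, at least one of them violates a given row with probability at least $\ell\pi-\binom\ell2\gamma\pi\ge(\ell-\theta)\pi$. As $\ell-\theta\ge1$, Bernoulli's inequality gives $1-(\ell-\theta)\pi\le(1-\pi)^{\ell-\theta}$. So all $\ell$ points satisfy all rows with probability at most $p^{\ell-\theta}$. □

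**Theorem 5.4** *Let $\varepsilon>0$. For all large $n$ there are layered programs with a 0/1 matrix $A$ and the following properties.*

(i) *With $k=\lfloor n/2\rfloor$: there are $O_\varepsilon(n)$ rows, all but one have $O_\varepsilon(1)$ ones, and $t(\mathrm{IP})\ge2^{(\tau-\varepsilon)n}$.*

(ii) *With $k$ fixed: there are $O_{k,\varepsilon}(\log n)$ rows, and $t(\mathrm{IP})=\Omega_{k,\varepsilon}(n^{\lceil4k/3\rceil/2-\varepsilon})$.*

**Proof.** We may assume $\varepsilon<\frac12$.

(i) Choose $0<\eta<\delta$ such that $\theta:=h(\eta)<\varepsilon/5$. Put

$$j=\lceil\delta n/2\rceil,\quad s=\lceil\eta n/2\rceil,\quad g=\lceil1/\theta\rceil,\quad p_0=2^{-(h(\delta)+3\theta)n},$$

and fix $r$ with $2g^2(1-\eta)^r\le\theta$. Draw $r$ indices uniformly and independently, and let $I$ be the resulting set. The random row is

$$\sum_{i\in I}x_i\le|I|-1.$$

A point $x\in X$ violates it exactly when $I\subseteq x$. Thus $\pi=(k/n)^r\in[3^{-r},\frac12]$. Two points at distance at least $s$ share at most $k-s\le(1-\eta)k$ ones, so we can take $\gamma=(1-\eta)^r$. Lemma 5.3 uses $O_\varepsilon(n)$ rows, and gives $\lambda\le2^{\theta n}$ because $p\ge2^{-n}$.

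Since $h$ is subadditive,

$$V(s)\le2^{\theta n},\qquad V(j+s-1)\le2^{h(\delta+\eta)n}\le2^{(h(\delta)+\theta)n}.$$

Hence $\lambda pV(j+s-1)\le2^{-\theta n}$. By (6) we also have $(p^2Z(j))^g\le2^{-6\theta gn}\le2^{-6n}$. Thus (4) holds for large $n$, and Lemma 4.2 yields $t(\mathrm{IP})=\Omega_\varepsilon(2^{(\tau-5\theta)n}/n)$.

(ii) Put

$$j=\lceil k/3\rceil,\quad s=1,\quad g=\lceil2k/\varepsilon\rceil,\quad\theta=\frac\varepsilon{2k},\quad\gamma=\frac\theta{2g^2},\quad p_0=n^{-(k-j)/2-\varepsilon}.$$

Let $I$ contain each index independently with probability $\gamma$. The random row is $\sum_{i\in I}x_i\le k-1$. A point of $X$ violates it with probability $\pi=\gamma^k$, and two different points both do so with probability at most $\gamma^{k+1}$. Lemma 5.3 uses $O_{k,\varepsilon}(\log n)$ rows, and gives $\lambda\le n^{\varepsilon/2}$ because $p\ge n^{-k}$.

We have $V(j)=O(n^{j-1})$ and $j-1\le(k-j)/2$, so $\lambda pV(j)=O(n^{-\varepsilon/2})$. From $Z(j)\le n^{k-j}$ we get $(p^2Z(j))^g\le n^{-4k}$. Thus (4) holds for large $n$, and Lemma 4.2 yields $t(\mathrm{IP})=\Omega_{k,\varepsilon}(n^{(k+j)/2-\varepsilon})$. □

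The programs in (i) are of a familiar kind: they ask for a heaviest stable set of at most $n/2$ vertices in a sparse hypergraph of bounded rank. Theorems 3.4, 5.2 and 5.4 together give the table in the introduction.

## 6 A relation to the Buchberger algorithm

Call a set $G$ a *hereditary test set* for (IP) if it is a test set for each of the programs

$$\max\{c^Tx:\ Ax\le b',\ 0\le x\le u',\ x\text{ integral}\}$$

with integral $0\le b'\le b$ and $0\le u'\le\mathbf 1$. Truncated Gröbner bases [15] have this property, and so do the outputs of Algorithms 3.1 and 3.7 in [16]. Indeed, the correctness proofs given there apply to each of the smaller programs: its differences of feasible points pass the truncation test, and the reduction rule does not involve the right hand side.

**Lemma 6.1** *Let $G$ be a hereditary test set, and suppose that $w$ improves some feasible point. Then some $v\in G$ agrees with $w$ on the support of $v$ and improves every point that $w$ improves. In particular, $G$ contains a test set of size $t(\mathrm{IP})$.*

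**Proof.** If $w$ improves $x$, then $w^-\le x$ and $w^+\le x+w$. So $w^-$ and $w^+$ are feasible. Take $u':=w^++w^-$ and $b':=\max\{Aw^+,Aw^-\}$, where the maximum is coordinatewise. In this smaller program $w^-$ is feasible, and it is not optimal because $w^+\succ w^-$. Let $v\in G$ improve it there.

From $0\le w^-+v\le u'$ we get $v_i\in\{0,w_i\}$ for all $i$. From $A(w^-+v)\le b'$ we get $Av\le(Aw)^+$. Whenever $x$ and $x+w$ are feasible for (IP), the point $x+v$ is therefore a 0/1 vector with $A(x+v)\le\max\{Ax,A(x+w)\}\le b$. □

Thus all our upper bounds can be attained by deleting vectors from the output of the Buchberger algorithm. The output itself can be far larger, however the constraints are written.

**Proposition 6.2** *For all large $n$ there is a program (IP) such that every hereditary test set has $\Omega(3^n/\sqrt n)$ elements. This remains true if $Ax\le b$ is replaced by any nonnegative integral system with the same 0/1 solutions.*

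**Proof.** Let $k=\lfloor n/2\rfloor$, and take a layered program in which $S$ is a uniformly random subset of $X$. Let $E$ be the set of vectors $w\succ0$ in $\{0,\pm1\}^n$ with coordinate sum 0 and at most $0.8n$ nonzero entries. There are $\Theta(3^n/\sqrt n)$ vectors in $\{0,\pm1\}^n$ with sum 0, and only an exponentially small fraction of $\{0,\pm1\}^n$ has more than $0.8n$ nonzero entries. So $|E|=\Omega(3^n/\sqrt n)$.

Fix $w\in E$ and a vector $v\notin\{0,w\}$ with $v_i\in\{0,w_i\}$ for all $i$. At least $2^{0.2n}/(n+1)$ points $x\in X$ have $x+w\in X$. These points differ outside the support of $w$, so their triples $\{x,x+v,x+w\}$ are disjoint. For each of them independently, the event

$$x\in S,\qquad x+w\in S,\qquad x+v\notin S$$

has probability at least $\frac18$. There are at most $9^n$ pairs $(w,v)$, and $9^n(7/8)^{2^{0.2n}/(n+1)}\to0$. Hence we can choose $S$ so that this event occurs for some $x$ for every pair. Then $w$ improves $x$ and $v$ does not.

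This property depends only on the objective and the feasible points. By Lemma 6.1, every hereditary test set contains $E$. □

For these programs and large $n$, Theorem 3.5 shows that the truncated Gröbner basis exceeds a smallest test set by a factor of more than $2^n$.

## Conclusions

For the Buchberger variant of [16], the estimate $3^n$ is correct up to a factor $O(\sqrt n)$. For large $n$, an ideal post-processing would leave at most $1.49^n$ vectors, and no method that lists its vectors can guarantee fewer than $1.46^n$, even for sparse stable set problems with a cardinality constraint. These statements concern size only. Algorithm 3.1 inspects all feasible points and is not an efficient way to solve (IP).

Two exponents remain undetermined. The first is that of $T(n)$, which lies between $0.5474$ and $0.575$. By Theorem 3.4(i), its lower bound cannot be raised without beating the Gilbert–Varshamov bound. The second is that of the 0/1 knapsack problem without a cardinality restriction, where we do not know whether the exponent $\frac12$ of Theorem 5.2(i) is attained.
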